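# Matrix completion under arbitrary noise via a leverage envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a low-rank matrix is fully observed, the error of the truncated singular value decomposition is bounded by the leading singular values of the noise, whatever the noise is. We prove the counterpart of this fact for matrix completion. Let an $n\times n$, rank-$r$, $\mu_0$-incoherent matrix be sampled at rate $p\gtrsim \mu_0 r\,(\log n+\log^2(\mu_0r))/n$. We give a polynomial-time estimator whose Frobenius error is at most
$$\min\big\{(1+\varepsilon)\|E\|_F/\sqrt p,\ \ C_\varepsilon\sqrt r\,\|E\|/p\big\},$$
simultaneously for all perturbations $E$ of the observed entries. The perturbation may be adversarial and of any size, and the condition number plays no role. The first bound is the oracle bound of Candès and Plan, with the optimal constant. Earlier efficient methods lost a factor $\sqrt n$ or $r^{3/2}$. The second bound controls the error by the noise spectrum and covers heterogeneous and dependent noise. The estimator uses a weakly convex penalty that vanishes exactly on incoherent low-rank matrices. The analysis rests on a restricted isometry between the target and all such matrices.

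## 1 Introduction

### 1.1 Literature review

In noisy matrix completion one observes $Y=P_\Omega(M_0)+E$. Here $M_0$ has rank $r$, the set $\Omega$ contains each entry with probability $p$, and $E$ perturbs the observed entries. In this section the matrices are $n\times n$, and $\kappa$ is the condition number of $M_0$.

The case $E=0$ is well understood. Following Candès and Recht (2009), Chen (2015) showed that nuclear norm minimization recovers a $\mu_0$-incoherent matrix when $np\gtrsim\mu_0r\log^2n$. Hariri (2026) and Yan et al. (2026) reduced this to $\mu_0r\log n$, which is necessary (Candès and Tao, 2010). Cai, Lu and You (2026) obtained a nonconvex method whose sample size is linear in $\mu_0r$.

Much less is known when $E\neq0$. Candès and Plan (2010) observed that an oracle who knows the tangent space at $M_0$ has worst-case error about $\|E\|_F/\sqrt p$. Their guarantee for the nuclear norm is larger by a factor $\sqrt n$. Krahmer and Stöger (2021) showed that a dimension factor is inherent in the geometry of that program. The table lists the main guarantees, with constants, logarithms and powers of $\mu_0$ suppressed.

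| Reference | Noise | $np$ at least | Frobenius error |
|---|---|---|---|
| Candès and Plan (2010) | arbitrary | $r$ | $\sqrt n\,\lVert E\rVert_F/\sqrt p$ |
| Keshavan, Montanari and Oh (2010) | arbitrary, small | $\kappa^6r^2$ | $\kappa^2\sqrt r\,\lVert E\rVert/p$ |
| Koltchinskii, Lounici and Tsybakov (2011) | independent | $r$ | $\max(\sigma,\lVert M_0\rVert_\infty)\sqrt{nr/p}$ |
| Chen et al. (2020) | independent, small | $\kappa^4r^2$ | $\kappa^2\sigma\sqrt{nr/p}$ |
| Kelner et al. (2023) | $P_\Omega(H)$, $H$ fixed | $r^{2+o(1)}$ | $r^{3/2+o(1)}\lVert H\rVert_F$ |
| Chen and Yao (2024), algorithm | independent, equal variances, not too small | $\kappa^4r^{11}$ | $\kappa\sigma\sqrt{nr/p}$ |
| This paper | arbitrary | $r$ | $\min\{\lVert E\rVert_F/\sqrt p,\ \sqrt r\,\lVert E\rVert/p\}$ |

Kelner et al. need only $r^{1+o(1)}$ under a regularity condition stronger than incoherence.

### 1.2 A perspective from the residual spectrum

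Chen and Yao (2024) proposed to judge an incoherent fit by the singular values of its residual. Their key lemma says that a fit with a noise-like residual spectrum is close to the target. The resulting bound contains a factor $\kappa$, and it acquires a term proportional to $\|M_0\|_F$ when the noise is small. They close by asking for methods for heterogeneous noise, whose error should reflect the spectral norm of the noise rather than its largest variance.

This raises two questions. Does the residual spectrum control the error without any noise model? Can a fit that attains the resulting bound be computed? We answer both positively. The reason is that incoherence and low rank can be expressed together by a convex function minus a quadratic, and that this function also controls the distortion caused by sampling.

### 1.3 Contributions and paper organization

We obtain three results.

1. Sampling preserves the distance from $M_0$ to every incoherent low-rank matrix. The sample size is nearly optimal and does not involve $\kappa$ (Theorem 4.1).
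2. Every stationary point of the penalized objective satisfies oracle error bounds, for all noise matrices at once (Theorem 4.2).
3. A sequence of semidefinite programs reaches these bounds at a linear rate from any starting point (Theorem 4.3).

To our knowledge, no polynomial-time method was known to attain $\|E\|_F/\sqrt p$ up to a constant for general rank.

Several ingredients come from earlier work.

- Without its diagonal constraints, our function $\Phi$ is the squared spectral $k$-support norm (Argyriou, Foygel and Srebro, 2012; McDonald, Pontil and Stamos, 2016). Subtracting $\|\cdot\|_F^2$ then gives the rank penalty of Larsson and Olsson (2016). Carlsson, Gerosa and Olsson (2022) analyse such penalties under a restricted isometry for all low-rank matrices, which entry sampling does not satisfy.
- Playing weak convexity against restricted strong convexity follows Loh and Wainwright (2015).
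- Jain, Meka and Dhillon (2010) proved an isometry for incoherent matrices themselves when $np\gtrsim\mu_0^2r^2\log n$. It does not cover their differences.
- Our proof of the isometry uses Grothendieck's inequality as in the max-norm literature (Srebro and Shraibman, 2005; Foygel and Srebro, 2011), the level decomposition of Haviv and Regev (2016), and Gaussian smoothing as in Oliveira (2016).

Section 2 gives the setting, Section 3 the method, and Section 4 the results. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Preliminary and motivation

### 2.1 Settings and notations

Matrices are $m\times n$ with $m\ge n\ge2$, and $A'$ is the transpose of $A$. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_\infty$ for the largest absolute entry and $\|A\|_{2,\infty}$ for the largest row norm. The leading singular values are measured by the norm
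$$\|A\|_{(s)}=\Big(\sum_{i\le s}\sigma_i(A)^2\Big)^{1/2}\le\sqrt s\,\|A\|.$$
The entrywise product is $A\circ B$. The letters $C,c$ denote absolute positive constants that may change from line to line.

The target $M_0$ has rank $r\ge1$, compact singular value decomposition $UDV'$, and smallest nonzero singular value $\sigma_r$. Its tangent space is $T=\{UA'+BV'\}$, of dimension $r(m+n-r)$. The orthogonal projection onto $T$ is $P_T$. We observe
$$Y=P_\Omega(M_0)+E,$$
where $P_\Omega$ sets the entries outside $\Omega$ to zero and $E$ is supported on $\Omega$.

**Definition 2.1.** The class $\mathbb M_{s,\nu}$ consists of the matrices of rank at most $s$ whose column and row spaces have leverage at most $\nu$. That is, the orthogonal projectors onto both spaces have all diagonal entries at most $\nu$.

A $\mu_0$-incoherent matrix of rank $r$ belongs to $\mathbb M_{r,\nu}$ with $\nu=\mu_0r/n$. Note that $M_0\in\mathbb M_{s,\nu}$ forces $\nu\ge1/n$.

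### 2.2 A motivating example: matrix denoising

Suppose that every entry is observed. Let $M$ be a best rank-$r$ approximation of $Y$, and put $\Delta=M-M_0$. From $\|Y-M\|_F\le\|Y-M_0\|_F$ we get
$$\|\Delta\|_F^2\le2\langle E,\Delta\rangle\le2\|E\|_{(2r)}\|\Delta\|_F .$$
Thus the error is at most $2\|E\|_{(2r)}$, for every $E$ and every condition number.

To repeat this argument with missing entries, we need $\|P_\Omega(\Delta)\|_F^2\gtrsim p\|\Delta\|_F^2$. A difference of incoherent matrices can be supported on a single row, so it need not be incoherent.

In fact the inequality fails for some pairs. Let $p\le1/2$, and let $v$ be the indicator of the unobserved positions in the first row. With high probability, $\mathbf 1v'$ and $(\mathbf 1+e_1)v'$ are both $O(1)$-incoherent, yet they agree on $\Omega$. A proof must therefore use that $M_0$ is fixed before sampling, while allowing $M$ to depend on $\Omega$ in any way.

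## 3 Methodology and algorithm

### 3.1 Proposed method

Fix $s$ and $\nu$. We relax the projectors of Definition 2.1 to the convex set
$$\mathcal P=\{P:\ 0\preceq P\preceq I,\ \ \operatorname{tr}P\le s,\ \ P_{ii}\le\nu\text{ for all }i\}.$$
The size of $P$ is the number of rows of the matrix it acts on. Define
$$\Phi(M)=\min\big\{\|B\|_F^2:\ M=P^{1/2}B,\ P\in\mathcal P\big\}
=\min\Big\{\operatorname{tr}G:\ \begin{pmatrix}P&M\\M'&G\end{pmatrix}\succeq0,\ P\in\mathcal P\Big\}.$$
The two forms agree by the Schur complement, and the second shows that $\Phi$ is convex. It is finite because $\mathcal P$ contains a positive multiple of $I$. The *leverage envelope* is
$$\Psi(M)=\Phi(M)+\Phi(M')-2\|M\|_F^2 .$$

Since $P\preceq I$, we have $\Phi(M)\ge\|M\|_F^2$. Equality holds exactly when some $P\in\mathcal P$ acts as the identity on the column space of $M$. This happens exactly when the projector onto that space lies in $\mathcal P$. Hence
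$$\Psi\ge0,\qquad \Psi(M)=0\iff M\in\mathbb M_{s,\nu},\qquad \Psi+2\|\cdot\|_F^2\text{ is convex}.$$

For a constant $\gamma\in(0,1/10]$, the objective is
$$\mathcal L(M)=p^{-1}\|Y-P_\Omega(M)\|_F^2+\gamma\,\Psi(M).$$
Both terms scale quadratically with $(Y,M)$, so $\gamma$ is not tuned to a noise level.

### 3.2 Algorithm

For every $W$, the function
$$\mathcal L_W(M)=\mathcal L(M)+2\gamma\|M-W\|_F^2$$
is convex. We call $M$ *stationary* if it minimizes $\mathcal L_M$. This is the usual first-order condition. Every local minimizer of $\mathcal L$ is stationary, because it is a local minimizer of the convex function $\mathcal L_M$.

**Algorithm 1.**

*Input:* $Y$, $\Omega$, $p$, parameters $s,\nu,\gamma$, a tolerance $\eta>0$ and a number of steps $K$.

1. Set $M^{(0)}=0$.
2. For $k=0,\dots,K-1$, find $M^{(k+1)}$ with $\mathcal L_{M^{(k)}}(M^{(k+1)})\le\min\mathcal L_{M^{(k)}}+\eta$.
3. Return $M^{(K)}$.

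This is the classical convex–concave procedure applied to $\mathcal L$. Each step is a strictly feasible semidefinite program with bounded level sets. It can be solved in time polynomial in $m$, $\log(1/\eta)$ and the length of its input.

## 4 Theoretical results

The following assumptions hold throughout. Nothing is assumed about $E$ or about the singular values of $M_0$.

**Assumption 1.** The matrix $M_0$ is deterministic and belongs to $\mathbb M_{s,\nu}$.

**Assumption 2.** The set $\Omega$ contains a random set $\Omega_0$ that includes each entry independently with probability $p$. With $\delta=\gamma^2$ and a sufficiently large absolute constant $C_0$,
$$p\ \ge\ C_0\,\delta^{-4}\,\nu\,\big(\log m+\log^2(e\nu m/\delta)\big).\tag{4.1}$$

Take $\nu=\mu_0r/n$, with $\gamma$ fixed and $m/n$ bounded. Then (4.1) asks for an expected sample size of order
$$\mu_0rm\big(\log m+\log^2(\mu_0r)\big).$$
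This never exceeds the classical noiseless order $\mu_0rm\log^2m$. It equals the optimal order $\mu_0rm\log m$ when $\mu_0r\le e^{\sqrt{\log m}}$.

The entries of $\Omega\setminus\Omega_0$ may be chosen adversarially, and $\Omega_0$ need not be known. This covers independent sampling with unknown probabilities $p_{ij}\ge p$, which may depend on $M_0$.

### 4.1 The residual controls the error

Put
$$d(M)^2=\|M-M_0\|_F^2+\Psi(M).$$
Let $\mathcal K$ be the set of matrices $N$ with $\|N\|_F\le1$ that have two factorizations $N=L_1R_1'=L_2R_2'$ satisfying
$$\|L_1\|_{2,\infty}\le2\sqrt\nu,\quad\|R_1\|_F\le1,\qquad\|L_2\|_F\le1,\quad\|R_2\|_{2,\infty}\le2\sqrt\nu .$$
The first lemma is deterministic. It describes the part of the error that is normal to $T$.

**Lemma 4.1.** For any $M$, let $N=(I-P_T)(M-M_0)$. Then:

(a) $N\in d(M)\,\mathcal K$;

(b) $|\langle E,N\rangle|\le\|E\|_{(s)}\,d(M)$ for every $E$;

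(c) if $s=r$, then $|\langle E,N\rangle|\le\|E\|\,d(M)^2/\sigma_r$ for every $E$.

Part (a) shows that a heavy row or column of the error must come from the fixed space $T$. The part that can adapt to $\Omega$ lies in $\mathcal K$, and $\mathcal K$ turns out to have small entropy.

**Theorem 4.1.** There is an event $\mathcal G$, depending only on $\Omega_0$ and of probability at least $1-m^{-10}$, on which $\|p^{-1}P_TP_{\Omega_0}P_T-P_T\|\le\delta$ and
$$\Big|\,p^{-1}\|P_{\Omega_0}(M-M_0)\|_F^2-\|M-M_0\|_F^2\,\Big|\le\delta\,d(M)^2\qquad\text{for all }M\in\mathbb R^{m\times n}.\tag{4.2}$$

On $\mathbb M_{s,\nu}$ the penalty vanishes, so (4.2) is a restricted isometry with no additive term. This answers the first question of Section 1.2.

**Corollary 4.1.** On $\mathcal G$, for every $E$ and every $M\in\mathbb M_{s,\nu}$,
$$\|M-M_0\|_F\le\frac{\|Y-P_\Omega(M)\|_{(2s)}+\|E\|_{(2s)}}{(1-\delta)\,p}.$$

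**Remark 4.1.** Suppose that the residual of a fit in $\mathbb M_{s,\nu}$ has spectral norm $O(\|E\|)$. Then its error is $O(\sqrt s\,\|E\|/p)$. So the principle behind residual spectral matching needs neither a bounded condition number nor a lower bound on the noise level.

### 4.2 Statistical properties of the estimator

Define
$$\mathcal E_1=\frac{\|E\|_F}{\sqrt p},\qquad
\mathcal E_2=\frac{2\|E\|_{(s)}}{\sqrt\gamma\,p},\qquad
\mathcal E_3=\begin{cases}\|P_T(E)\|_F/p&\text{if }s=r\text{ and }\|E\|\le\gamma p\sigma_r/4,\\ \infty&\text{otherwise,}\end{cases}$$
and let $\mathcal E=\min(\mathcal E_1,\mathcal E_2,\mathcal E_3)$. The next theorem is the main result.

**Theorem 4.2.** On $\mathcal G$, for every $\Omega\supseteq\Omega_0$, every $E$ supported on $\Omega$, and every stationary point $\widetilde M$ of $\mathcal L$,
$$\|\widetilde M-M_0\|_F\le(1-4\gamma)^{-1/2}\,\mathcal E .$$
In particular, $M_0$ is the only stationary point when $E=0$.

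**Remark 4.2 (sharpness).** Let $\Omega=\Omega_0$ and $E=tP_\Omega(UV')$ with $t>0$. The data are then exact observations of $M_0+tUV'\in\mathbb M_{s,\nu}$. Any method that recovers this matrix from noiseless data has error $t\sqrt r$ relative to $M_0$.

Since $UV'\in T$, on $\mathcal G$ both $\|E\|_F/\sqrt p$ and $\|P_T(E)\|_F/p$ are at most $(1+\delta)t\sqrt r$. So the leading constant of $\mathcal E_1$ and $\mathcal E_3$, which tends to one as $\gamma\to0$, cannot be improved.

The entries and the squared row and column norms of $UV'$ are at most $\nu$. Fact (F3) of the Appendix therefore gives $\|E\|\le Ctp$ with high probability. Hence $\mathcal E_2$ is sharp up to a constant when $s=r$ and $\gamma$ is fixed.

**Remark 4.3 (tuning).** The bound $\mathcal E_1$ does not involve $s$ or $\nu$. To attain it, one may take $s=n$ and the largest $\nu$ allowed by (4.1). The method then uses no information about the rank, the incoherence or the noise. Overstating the rank costs at most a factor $\sqrt{s/r}$ in $\mathcal E_2$.

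We next consider noise that does not depend on the sampling. It may be heterogeneous, dependent or biased. It may also be the remainder of a matrix that is only approximately of low rank.

**Corollary 4.2.** Let $\Omega=\Omega_0$ and $E=P_\Omega(H)$, where $H$ is independent of $\Omega$. With probability at least $1-2m^{-10}$, every stationary point satisfies
$$\|\widetilde M-M_0\|_F\le C\sqrt{\frac s\gamma}\left(\frac{\|H\|}{\sqrt p}+\frac{\|H\|_\infty\sqrt{\log m}}{p}\right).$$
Moreover, $\mathbb E\big[\|\widetilde M-M_0\|_F^2\,\mathbf 1_{\mathcal G}\mid H\big]\le(1-4\gamma)^{-1}\|H\|_F^2$.

In its main term, the first bound replaces the standard deviation in the usual rate by $\|H\|/\sqrt m$. This is the dependence that Chen and Yao (2024) asked for. The second bound removes the factor $r^{3/2}$ from the guarantee of Kelner et al. (2023), although their algorithm is much faster.

**Corollary 4.3.** In Corollary 4.2, let $s=r$ and let $H$ have independent $N(0,\sigma^2)$ entries. With probability at least $1-3m^{-10}$, the following hold.

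(a) Whatever the value of $\sigma\ge0$, $\ \|\widetilde M-M_0\|_F\le C\gamma^{-1/2}\sigma\sqrt{mr/p}$.

(b) If $\sigma\sqrt{m/p}\le c\gamma\sigma_r$, then
$$\|\widetilde M-M_0\|_F^2\le\Big(1+7\gamma+C\sqrt{\tfrac{\log m}m}\Big)\frac{\sigma^2r(m+n-r)}p .$$

**Remark 4.4.** To first order, $\sigma^2r(m+n-r)/p$ is the risk of least squares on the true tangent space. Chen et al. (2019) attained this constant under conditions that involve higher powers of $\kappa$ and $r$. Here the sample size is linear in $r$ up to logarithms. The smallest singular value only has to exceed $\sigma\sqrt{m/p}$ by a constant factor.

### 4.3 Algorithmic properties of the iterative procedure

**Theorem 4.3.** On $\mathcal G$, for every $\Omega\supseteq\Omega_0$, every $E$ supported on $\Omega$, and every starting point $M^{(0)}$, the iterates of Algorithm 1 satisfy
$$\|M^{(k)}-M_0\|_F^2\le4^{-k}\|M^{(0)}-M_0\|_F^2+\frac{\mathcal E^2+\eta/\gamma}{1-4\gamma},\qquad k\ge0 .$$

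Starting from zero, $O(\log(2+\|M_0\|_F^2/\eta))$ steps give all the bounds of Section 4.2, up to an additive $O(\eta/\gamma)$ in the squared error. No spectral initialization or sample splitting is needed. This answers the second question of Section 1.2.

## 5 Discussion

The error of matrix completion can be controlled as in denoising: by the energy and the leading singular values of the noise, with no noise model. This supports the view of Chen and Yao (2024) that the residual spectrum is the right measure of fit. It also shows that squared loss attains the spectral bound, once incoherence is enforced by a suitable penalty.

Three questions remain open. First, we do not know whether the term $\log^2(\nu m)$ in (4.1) is needed. Second, our bounds are in the Frobenius norm, and we have not obtained sharp spectral or entrywise bounds. Third, the algorithm solves semidefinite programs and has not been tested numerically. A fast implementation with the same guarantees would be valuable.

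## Appendix

Besides the scalar inequalities of Hoeffding, Chernoff and Bernstein, we use three known facts.

**(F1)** *Grothendieck's inequality* (see Srebro and Shraibman, 2005). Let $l_i,r_j$ be Euclidean vectors with $\|l_i\|\le\alpha$ and $\|r_j\|\le\beta$. For every $w\ge2\alpha\beta$ there is a random pair of sign vectors $(u,v)$ with $\langle l_i,r_j\rangle=w\,\mathbb E[u_iv_j]$ for all $i,j$.

**(F2)** *Tangent space isometry* (Candès and Recht, 2009; by the matrix Chernoff bound of Tropp, 2012). Suppose that $\|P_T(e_ie_j')\|_F^2\le2\nu$ for all $i,j$, as Assumption 1 implies. If $0<\delta<1$ and $p\ge C\delta^{-2}\nu\log m$, then $\|p^{-1}P_TP_{\Omega_0}P_T-P_T\|\le\delta$ with probability at least $1-m^{-12}$.

**(F3)** *Norm of a random matrix* (Bandeira and van Handel, 2016, Section 3). Let $X$ be $m\times n$ with independent centered entries, whose variances sum to at most $v^2$ in each row and each column. Suppose that the entries are either bounded by $b$ or Gaussian with standard deviations at most $b$. Then $\|X\|\le C(v+b\sqrt{\log m})$ with probability at least $1-m^{-11}$.

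### A. Proof of Lemma 4.1

Write $\Delta=M-M_0$, $d=d(M)$, $\Pi_U=I-UU'$ and $\Pi_V=I-VV'$. Then $N=\Pi_UM\Pi_V$ and $\|N\|_F\le\|\Delta\|_F\le d$.

Choose $P\in\mathcal P$ and $B$ with $M=P^{1/2}B$ and $\|B\|_F^2=\Phi(M)$. Since $\Phi(M')\ge\|M\|_F^2$,
$$\|\Delta\|_F^2+\|B\|_F^2-\|M\|_F^2\le d^2.\tag{A.1}$$
Factor $N=L\cdot B\Pi_V$ with $L=\Pi_UP^{1/2}$.

(a) The $i$th row of $L$ has norm at most $\|e_i'P^{1/2}\|+\|e_i'U\|\le2\sqrt\nu$. We also have $\|BV\|_F\ge\|MV\|_F$ and $M\Pi_V=\Delta\Pi_V$. Therefore
$$\|B\Pi_V\|_F^2=\|B\|_F^2-\|BV\|_F^2\le\|B\|_F^2-\|M\|_F^2+\|\Delta\Pi_V\|_F^2\le d^2 .$$
This gives the first factorization. The same argument applied to $M'$ gives the second.

(b) We have $|\langle E,N\rangle|\le\|L'E\|_F\,d$. Since $0\preceq LL'\preceq I$ and $\operatorname{tr}LL'\le s$, Ky Fan's maximum principle gives $\|L'E\|_F\le\|E\|_{(s)}$.

(c) The left side of (A.1) equals
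$$\|B\|_F^2-2\langle B,P^{1/2}M_0\rangle+\|M_0\|_F^2=\|B-P^{1/2}M_0\|_F^2+\operatorname{tr}M_0'(I-P)M_0 .$$
Hence $\sigma_r^2\operatorname{tr}U'(I-P)U\le d^2$. If $s=r$, then
$$\|L\|_F^2=\operatorname{tr}P-\operatorname{tr}U'PU\le\operatorname{tr}U'(I-P)U\le d^2/\sigma_r^2 .$$
The claim follows from $\|L'E\|_F\le\|E\|\,\|L\|_F$. ∎

### B. Proof of Theorem 4.1

In this section $\Omega$ means $\Omega_0$, and $\delta\in(0,1/2)$ is any number satisfying (4.1). We prove (4.2) with $C\delta$ in place of $\delta$. Applying that result to $\delta/C$ gives the theorem and changes only $C_0$.

Put $\Lambda=\log(e\nu m/\delta)\ge1$, and define two norms by
$$\|A\|_\Omega^2=p^{-1}\|P_\Omega(A)\|_F^2,\qquad [\![A]\!]^2=\|A\|_\Omega^2+\|A\|_F^2 .$$
(The first is only a seminorm.)

A binomial variable exceeds twice its mean by $u$ with probability at most $e^{-u}$. There are at most $(2m)^q$ pairs of a row set $I_1$ and a column set $I_2$ with $|I_1|+|I_2|=q$. So with probability at least $1-m^{-12}$,
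$$|\Omega\cap(I_1\times I_2)|\le2p|I_1||I_2|+C(|I_1|+|I_2|)\log m\qquad\text{for all }I_1,I_2.\tag{B.1}$$
As $pm\ge\log m$, this implies $mn+|\Omega|/p\le Cm^2$.

**Lemma B.1.** There are an integer $J\le C\Lambda$, numbers $h_1,\dots,h_J>0$ and finite sets of matrices $\mathcal A_1,\dots,\mathcal A_J$, none of which depends on $\Omega$, with the following properties.

(i) Every $A\in\mathcal A_l$ satisfies $\|A\|_\infty\le4h_l$. With $u_l=\log|\mathcal A_l|+l+15\log m$,
$$\sum_{l\le J}h_l^2u_l\le C\nu(\log m+\delta^{-2}\Lambda^2).$$

(ii) If (B.1) holds, then for each $N\in\mathcal K$ there are $A_l\in\mathcal A_l$ with disjoint supports whose sum $A$ satisfies
$$\|N-A\|_F\le\delta\|A\|_F+C\delta,\qquad[\![N-A]\!]\le\delta[\![A]\!]+C\delta .$$

*Proof.* Fix $N\in\mathcal K$. Let $x_i$ be the row norms of $L_2$ and $y_j$ the row norms of $R_1$. Then
$$\sum_ix_i^2\le1,\qquad\sum_jy_j^2\le1,\qquad|N_{ij}|\le2\sqrt\nu\min(x_i,y_j).$$
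To describe the construction, number the rows and columns so that $x$ and $y$ are nonincreasing, and set $y_j=0$ for $j>n$. Step 4 accounts for this renumbering. Let $k=\lfloor\delta^2/\nu\rfloor$. By (4.1) and $p\le1$, we have $k\ge\delta^2/(2\nu)\ge1$.

*Step 1: the first $k$ rows and columns are negligible.* Let $N^0$ be the restriction of $N$ to the entries with $i\le k$ or $j\le k$. Then $\|N^0\|_F^2\le8\nu k\le8\delta^2$.

Apply (B.1) to $I_1(t)=\{i\le k:x_i^2>t\}$ and $I_2(t)=\{j:y_j^2>t\}$. The integrals of $|I_1(t)|$ and $|I_2(t)|$ over $t>0$ are at most one, so
$$\sum_{(i,j)\in\Omega,\ i\le k}\min(x_i^2,y_j^2)=\int_0^\infty|\Omega\cap(I_1(t)\times I_2(t))|\,dt\le2pk+C\log m .$$
The same bound holds for the entries with $j\le k$. Thus $\|N^0\|_\Omega^2\le C\nu(k+p^{-1}\log m)\le C\delta^2$. It remains to approximate $N^1=N-N^0$.

*Step 2: rectangles.* Let $t$ run over those of the numbers $k,2k,4k,\dots$ that are smaller than $m$. The entries with $i,j>k$ are partitioned by the rectangles
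$$(k,2t]\times(t,2t]\qquad\text{and}\qquad(t,2t]\times(k,t].$$
There are at most $C\Lambda$ of them. Write $t_Q$ for the value of $t$ that defines the rectangle $Q$.

On a rectangle of the first kind use $N=L_1R_1'$, and put $w_Q=4\sqrt\nu\,y_t$. On one of the second kind use $N=L_2R_2'$, and put $w_Q=4\sqrt\nu\,x_t$. By monotonicity, $\sum_tty_t^2\le2$ and $\sum_ttx_t^2\le2$. Also
$$w_Q\le h_0:=4\sqrt{\nu/k},\qquad 4\nu/\delta\le h_0\le\min(4\sqrt\nu,\ 6\nu/\delta).$$

Discard the rectangles with $w_Q=0$, on which $N$ vanishes. Round each remaining $w_Q$ up to the nearest number $2^{-b}h_0$ with $b\in\{0,1,\dots\}$. Then
$$\sum_Qt_Qw_Q^2\le C\nu.\tag{B.2}$$
By (F1), the restriction of $N$ to $Q$ equals $w_Q\mathbb E[uv']$ for a random pair of sign vectors, each of length at most $2t_Q$.

*Step 3: an approximation at each scale.* Let $h_l=2^{-l}h_0$, and let $J$ be the first index with $h_J\le\delta/m$. Then $1\le J\le C\Lambda$. For $1\le l\le J$, call $Q$ *active at scale $l$* if $w_Q>\delta h_l$.

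Define a random matrix $N_l$ that vanishes outside the active rectangles. On an active $Q$, it is the average of
$$q_Q=\big\lceil C_1\Lambda\,w_Q^2/(\delta h_l)^2\big\rceil$$
independent copies of $w_Quv'$, where $C_1\ge1$ is an absolute constant. Note that $\|N_l\|_\infty\le h_0$ and $\|N^1\|_\infty\le h_0$.

Call an entry $e$ *bad* if $|N_l(e)-N^1(e)|>\delta h_l$ for some $l$. This can happen at scale $l$ only inside an active rectangle. By Hoeffding's inequality, each entry is bad with probability at most $2Je^{-C_1\Lambda/2}$. Hence, for any $\Omega$ satisfying (B.1), some outcome has a bad set $\mathcal B$ with
$$|\mathcal B|+|\mathcal B\cap\Omega|/p\le CJe^{-C_1\Lambda/2}m^2\le\delta^2/h_0^2.\tag{B.3}$$
The last inequality holds for large $C_1$, because $m^2h_0^2/\delta^2\le36e^{4\Lambda}$. Fix such an outcome.

*Step 4: counting.* Let $\mathcal N_l$ be the set of all matrices $N_l$ that can arise, in the original coordinates, from any $N\in\mathcal K$ and any outcome. This set does not depend on $\Omega$.

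An active $w_Q$ takes at most $C\Lambda$ values. So there are at most $e^{C\Lambda^2}$ choices for the list of active rectangles and their weights. Fix one such list. For each active $Q$, its row and column sets can be chosen in at most $e^{Ct_Q\Lambda}$ ways, because $m/t_Q\le2\nu m/\delta^2$. Its sign vectors can be chosen in at most $2^{4t_Qq_Q}$ ways.

Active rectangles satisfy $\Lambda\le q_Q\le C\Lambda w_Q^2/(\delta h_l)^2$. Thus (B.2) gives
$$\log|\mathcal N_l|\le C\Lambda^2+C\Lambda\nu/(\delta h_l)^2.\tag{B.4}$$

*Step 5: disjoint levels.* The *level* of an entry $e$ is the first $l$ with $|N_l(e)|\ge h_l$, if there is one. Set $A_l(e)=N_l(e)$ if $e$ has level $l$ and $|N_l(e)|\le4h_l$. Set $A_l(e)=0$ otherwise. The matrices $A_l$ have disjoint supports.

The matrix $A_l$ is determined by $N_1,\dots,N_l$. Let $\mathcal A_l$ be the set of its values over $\mathcal N_1\times\dots\times\mathcal N_l$. Summing (B.4) gives
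$$\log|\mathcal A_l|\le Cl\Lambda^2+C\Lambda\nu/(\delta h_l)^2 .$$
Since $\sum_l l\,h_l^2\le Ch_0^2\le C\nu$ and $J\le C\Lambda$, part (i) follows.

For part (ii), put $A=\sum_lA_l$ and distinguish three kinds of entries.

- Suppose $e\notin\mathcal B$ has level $l$. Then $|N^1(e)|\le(1+\delta)h_{l-1}$, so $|N_l(e)|\le(2+3\delta)h_l\le4h_l$. Hence $A(e)=N_l(e)$ and $|N^1(e)-A(e)|\le\delta h_l\le\delta|A(e)|$.
- Suppose $e\notin\mathcal B$ has no level. Then $A(e)=0$ and $|N^1(e)|\le2h_J\le2\delta/m$.
- Suppose $e\in\mathcal B$. Then $|N^1(e)-A(e)|\le2h_0$.

The entries of the last two kinds contribute at most $C\delta$ to $[\![N^1-A]\!]$, by $mn+|\Omega|/p\le Cm^2$ and (B.3). Together with Step 1, this proves (ii). ∎

We now prove the theorem. Put $\xi_e=p^{-1}\mathbf 1\{e\in\Omega\}-1$, so that $\|X\|_\Omega^2-\|X\|_F^2=\langle\xi\circ X,X\rangle$. By (4.1) and Lemma B.1(i),
$$\sum_l\frac{h_l^2u_l}{\delta p}\le\delta,\qquad\frac{J\nu}{\delta p}\le\delta.\tag{B.5}$$

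*Quadratic terms.* Fix $A_l\in\mathcal A_l$. The terms of $\sum_e\xi_eA_l(e)^2$ are bounded by $16h_l^2/p$, and their total variance is at most $16h_l^2\|A_l\|_F^2/p$. By Bernstein's inequality, with probability at least $1-2e^{-u_l}$,
$$\big|\|A_l\|_\Omega^2-\|A_l\|_F^2\big|\le\delta\|A_l\|_F^2+\frac{Ch_l^2u_l}{\delta p}.\tag{B.6}$$

*Cross terms with $T$.* For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. So every centered variable $X$ satisfies
$$\mathbb E\exp\big(X-X^2/2-\mathbb EX^2/2\big)\le1 .$$
We also have $\xi_e^2+\mathbb E\xi_e^2\le p^{-2}\mathbf 1\{e\in\Omega\}+p^{-1}$. By independence, for each fixed $W$,
$$\mathbb E_\Omega\,e^{f(W)}\le1,\qquad\text{where }f(W)=\langle\xi\circ A_l,W\rangle-\frac{[\![A_l\circ W]\!]^2}{2p}.$$

Now let $W$ be a centered Gaussian vector in $T$ with covariance $\beta^2P_T$, where $\beta^2=pJ/h_l^2$. Each entry of $W$ has variance at most $2\nu\beta^2$. By Fubini's theorem and Markov's inequality, $\mathbb E_We^{f(W)}\le e^{u_l}$ with probability at least $1-e^{-u_l}$ over $\Omega$.

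On this event, take any $Z\in T$ and put $\lambda=\delta p/h_l^2$. The relative entropy of the law of $\lambda Z+W$ with respect to the law of $W$ is $\lambda^2\|Z\|_F^2/(2\beta^2)$. A change of measure and Jensen's inequality give
$$\mathbb E_Wf(\lambda Z+W)\le u_l+\frac{\lambda^2\|Z\|_F^2}{2\beta^2}.$$
The left side is at least
$$\lambda\langle\xi\circ A_l,Z\rangle-\frac{\lambda^2}{2p}[\![A_l\circ Z]\!]^2-\frac{\nu\beta^2}p[\![A_l]\!]^2 .$$
Let $Z_l$ be the restriction of $Z$ to the support of $A_l$, so that $[\![A_l\circ Z]\!]\le4h_l[\![Z_l]\!]$. Divide by $\lambda$ and apply the result to $\pm Z$. We obtain, simultaneously for all $Z\in T$,
$$|\langle\xi\circ A_l,Z\rangle|\le8\delta[\![Z_l]\!]^2+\frac{J\nu}{\delta p}[\![A_l]\!]^2+\frac{h_l^2u_l}{\delta p}+\frac{\delta\|Z\|_F^2}{2J}.\tag{B.7}$$

*Conclusion.* Let $\mathcal G$ be the event on which the conclusion of (F2) and (B.1) hold, and (B.6) and (B.7) hold for all $l$ and all $A_l\in\mathcal A_l$. Its complement has probability at most
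$$2m^{-12}+3\sum_le^{-l}m^{-15}\le m^{-10}.$$

Work on $\mathcal G$. Take $Z\in T$ with $\|Z\|_F\le1$ and take $N\in\mathcal K$. Let $A=\sum_lA_l$ be given by Lemma B.1(ii). The first inequality there and $\|N\|_F\le1$ give $\|A\|_F\le C$.

The supports are disjoint, so summing (B.6) and using (B.5) yields
$$\big|\|A\|_\Omega^2-\|A\|_F^2\big|\le C\delta .$$
Hence $[\![A]\!]\le C$ and $[\![N-A]\!]\le C\delta$.

By (F2) and disjointness, $\sum_l[\![Z_l]\!]^2\le[\![Z]\!]^2\le3$. Summing (B.7) therefore gives $|\langle\xi\circ A,Z\rangle|\le C\delta$. Also $|\langle\xi\circ Z,Z\rangle|\le\delta$ by (F2). Together these bounds give
$$\big|\|Z+A\|_\Omega^2-\|Z+A\|_F^2\big|\le C\delta .$$
Replacing $A$ by $N$ changes each squared norm by at most $C\delta$. So the same bound holds for $Z+N$.

Finally, let $M\ne M_0$. By Lemma 4.1(a), the matrix $(M-M_0)/d(M)$ has the form $Z+N$ with $Z$ and $N$ as above. This proves (4.2). ∎

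### C. Proofs of Theorems 4.2 and 4.3

Work on $\mathcal G$, and recall that $\delta=\gamma^2$. Suppose that $\mathcal L_W(M)\le\min\mathcal L_W+\eta$ for some $W$ and some $\eta\ge0$. Put
$$\Delta=M-M_0,\qquad x=\|\Delta\|_F,\qquad a^2=p^{-1}\|P_\Omega(\Delta)\|_F^2,\qquad\psi=\Psi(M),$$
and let $b=2\gamma\|W-M_0\|_F^2+\eta/\gamma$. We claim that
$$(1-2\gamma)x^2\le\mathcal E^2+b.\tag{C.1}$$

The function $\mathcal L_W-p^{-1}\|P_\Omega(\cdot)\|_F^2$ is convex. Hence
$$\mathcal L_W(M)-\eta\le\mathcal L_W\big((1-\gamma)M+\gamma M_0\big)\le(1-\gamma)\mathcal L_W(M)+\gamma\mathcal L_W(M_0)-\gamma(1-\gamma)a^2 .$$
Since $\Psi(M_0)=0$ and $E$ is supported on $\Omega$,
$$\mathcal L_W(M)-\mathcal L_W(M_0)\ge a^2-\tfrac2p\langle E,\Delta\rangle+\gamma\psi-2\gamma\|W-M_0\|_F^2 .$$
Combining the two displays gives
$$(2-\gamma)a^2+\gamma\psi\le\tfrac2p\langle E,\Delta\rangle+b.\tag{C.2}$$
Theorem 4.1 and $\Omega\supseteq\Omega_0$ give
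$$a^2\ge(1-\gamma^2)x^2-\gamma^2\psi.\tag{C.3}$$

*The bound $\mathcal E_1$.* We have $\frac2p\langle E,\Delta\rangle\le2a\mathcal E_1\le a^2+\mathcal E_1^2$. By (C.2) and (C.3),
$$\mathcal E_1^2+b\ge(1-\gamma)a^2+\gamma\psi\ge(1-\gamma)(1-\gamma^2)x^2\ge(1-2\gamma)x^2 .$$

*The bounds $\mathcal E_2$ and $\mathcal E_3$.* Write $\Delta=P_T(\Delta)+N$. Then
$$\tfrac2p\langle E,\Delta\rangle\le x^2+p^{-2}\|P_T(E)\|_F^2+\tfrac2p\langle E,N\rangle .$$
By Lemma 4.1(b), the last term is at most $\frac\gamma2(x^2+\psi)+2\|E\|_{(s)}^2/(\gamma p^2)$. Moreover,
$$\|P_T(E)\|_F^2\le\|U'E\|_F^2+\|EV\|_F^2\le2\|E\|_{(s)}^2 .$$
If $\mathcal E_3<\infty$, then Lemma 4.1(c) bounds the last term by $\frac\gamma2(x^2+\psi)$ alone. So for $i=2$ and $i=3$,
$$\tfrac2p\langle E,\Delta\rangle\le x^2+\tfrac\gamma2(x^2+\psi)+\mathcal E_i^2 .$$
Substituting this and (C.3) into (C.2) gives
$$\big(1-\tfrac32\gamma-2\gamma^2\big)x^2+\big(\tfrac12\gamma-2\gamma^2\big)\psi\le\mathcal E_i^2+b .$$
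As $2\gamma^2\le\gamma/2$, the claim (C.1) follows.

For a stationary point, take $W=M$ and $\eta=0$. Then (C.1) reads $(1-4\gamma)x^2\le\mathcal E^2$, which is Theorem 4.2.

For the iterates, put $x_k=\|M^{(k)}-M_0\|_F$ and $\theta=2\gamma/(1-2\gamma)\le1/4$. Then (C.1) gives
$$x_{k+1}^2\le\theta x_k^2+\frac{\mathcal E^2+\eta/\gamma}{1-2\gamma}.$$
Iterating, and using $(1-\theta)(1-2\gamma)=1-4\gamma$, proves Theorem 4.3. ∎

### D. Proofs of the corollaries

*Corollary 4.1.* The matrix $\Delta=M-M_0$ has rank at most $2s$, and $\Psi(M)=0$. By Theorem 4.1,
$$(1-\delta)p\|\Delta\|_F^2\le\langle P_\Omega(\Delta),\Delta\rangle\le\|P_\Omega(\Delta)\|_{(2s)}\|\Delta\|_F .$$
Now use $P_\Omega(\Delta)=E-(Y-P_\Omega(M))$ and the triangle inequality. ∎

*Corollary 4.2.* Condition on $H$ and apply (F3) to $P_\Omega(H)-pH$. Every row and column of $H$ has norm at most $\|H\|$, so we may take $v=\sqrt p\,\|H\|$ and $b=\|H\|_\infty$. This gives
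$$\|E\|\le C\big(\sqrt p\,\|H\|+\|H\|_\infty\sqrt{\log m}\big).$$
The first claim follows from the bound $\mathcal E_2$. The second follows from the bound $\mathcal E_1$, since $\mathbb E[\mathcal E_1^2\mid H]=\|H\|_F^2$. ∎

*Corollary 4.3.* By Chernoff's bound, every row and column has at most $Cmp$ observed entries with probability at least $1-m^{-11}$. Given such an $\Omega$, fact (F3) yields $\|E\|\le C\sigma\sqrt{mp}$ with probability at least $1-m^{-11}$. Part (a) then follows from the bound $\mathcal E_2$.

Under the hypothesis of (b), the same estimate shows that $\mathcal E_3$ is finite. Given $\Omega$ in $\mathcal G$, the vector $P_T(E)$ is Gaussian with covariance
$$\sigma^2P_TP_\Omega P_T\preceq(1+\gamma^2)p\sigma^2P_T .$$
So $\mathcal E_3^2$ is bounded in distribution by $(1+\gamma^2)\sigma^2/p$ times a chi-squared variable with $r(m+n-r)\ge m$ degrees of freedom. That variable exceeds its mean by a factor $1+C\sqrt{\log m/m}$ with probability at most $m^{-11}$. Finally, $(1+\gamma^2)/(1-4\gamma)\le1+7\gamma$ for $\gamma\le1/10$. ∎
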